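# Certifying Local Stability: Clustering Is Hard Only Where It Is Unstable

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for clustering under local perturbation resilience return every optimal cluster that survives bounded perturbations of the distances, however badly behaved the remaining data may be. They do not tell the user which of the returned clusters these are. This appears hard to determine, since whether a group of points forms an optimal cluster depends on how many centers the NP-hard remainder of the instance uses.

We show that it can be determined in polynomial time, up to a constant factor in the resilience. For $k$-median and $k$-means in any metric, with $k$ part of the input, we compute a list of clusterings, each exactly optimal for a constant-factor perturbation of the input. For every optimal solution and every constant number of points, some member of the list assigns these points exactly as that solution does. Thus any pair of points or cluster on which the list is unanimous is correct in the true optimum, with no assumption on the data. Wherever the list disagrees, it supplies explicit perturbations proving instability. In particular, we identify every sufficiently locally resilient cluster and prove it optimal, without solving the rest of the instance. A constant factor is unavoidable: we show that this task is NP-hard for every resilience factor below 2.

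## 1 Introduction

The $k$-median and $k$-means problems ask for $k$ centers minimizing the sum of distances, or squared distances, from the data points to their nearest centers. Both are NP-hard, and both have good approximation algorithms. However, a user usually wants to know which points belong together. An approximation ratio says little about this, since a cluster carrying a small share of the cost can be entirely wrong in a near-optimal solution.

Bilu and Linial [9] proposed studying instances whose optimum is unchanged when the input is perturbed by a factor $\alpha$. Such clustering instances can be solved exactly for $\alpha=2$ [2]. Since one unstable point invalidates this assumption, Balcan and White [6] introduced *local perturbation resilience*: a cluster is $\alpha$-LPR if it appears in the optimum under every $\alpha$-perturbation. They showed that local search for $k$-median returns all $(3+\epsilon)$-LPR clusters, whatever the rest of the data looks like.

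This guarantee depends on a property the user cannot observe. She receives $k$ clusters, and it is possible that all of them are optimal or that none is. The difficulty of verifying stability is one of the motivations in [6]. Balcan, Haghtalab and White [4] call it a catch-22, and Ben-David [7] lists efficient testing among the requirements for a useful notion of clusterability.

For globally stable instances, one can hope to prove the whole output optimal. That is not possible under local stability, because the rest of the instance may be NP-hard. Nor is it enough to inspect the cluster. Even a tight group of points far from everything else may receive zero, one or several centers, depending on what a center is worth in the unknown optimum of the remainder.

We therefore ask two questions. *(1)* Can an efficient algorithm recognize the locally stable clusters and prove that they are optimal? *(2)* If no whole cluster is stable, can it still determine the finer features of the optimum that are stable, such as whether two given points are together?

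### 1.1 Our results and techniques

The answer to both questions is yes, for a sufficiently large constant $\alpha$. Call a solution *$\alpha$-plausible* if it is optimal under some $\alpha$-perturbation.

**A list that locally matches the optimum.** For each fixed $q$, we compute in polynomial time a list of $O(1)$-plausible solutions. Every optimal solution agrees with some member of the list on any $q$ given points (Theorem 3). The perturbation factor does not depend on $n$, $k$ or $q$. Consequently, for any statement about the centers of $q$ points, we either prove that it holds in every optimal solution, or exhibit a perturbation and an optimal solution for it in which the statement fails.

**Certified pairs and clusters.** Taking $q=2$ gives a partial clustering that is never wrong and decides every stable pair (Corollary 4). It also gives a family of provably optimal clusters containing all $O(1)$-LPR clusters (Corollary 5). These clusters can be removed before running *any* approximation algorithm, whose ratio then applies only to the remaining cost. The method also verifies stability itself: for any $\beta\ge1$, it accepts all $O(\beta)$-LPR clusters, and accepts only clusters that survive every metric $\beta$-perturbation.

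**Techniques.** We guess the optimal centers of the $q$ points and extend this guess to a plausible solution. Imposing the guess as a constraint would not suffice, because the result must be optimal among *all* solutions of the perturbed instance. We instead build a dual certificate in which each of exactly $k$ centers is paid a common price by its own points. This price must be comparable to the value of a center in the unknown optimum, and at such a price the primal-dual algorithm of Jain and Vazirani [18] may open far fewer than $k$ centers.

Our main structural step (Section 4) shows that every optimal cluster either contains a large ball of the dual solution or holds several times the dual mass needed to pay for a center. In Section 5, clusters of the first kind each yield one paid center, with no loss in their number. Clusters of the second kind yield a surplus, which absorbs the cost of installing the guessed centers.

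**Hardness and limitations.** For every $\alpha<2$, it is NP-hard to distinguish an $\alpha$-LPR cluster from a set that is not an optimal cluster at all (Theorem 16). Our upper bound is far from this: the factor is $10^4$ for $k$-median and $2\cdot10^4$ for $k$-means, and the running time is a polynomial of high degree. If one wants only to recover the stable clusters without recognizing them, the factor in [6] is much better.

### 1.2 Related work

**Clustering.** A recent preprint gives a $(1+2/e+\epsilon)$-approximation for metric $k$-median [24]; see [1] for recent progress on $k$-means. Any such algorithm can be used in Corollary 5.

**Perturbation resilience.** Exact algorithms for globally resilient instances were given for $\alpha=3$ by Awasthi et al. [3], for $1+\sqrt2$ by Balcan and Liang [5], and for $2$ by Angelidakis et al. [2]. The local result of [6] builds on Cohen-Addad and Schwiegelshohn [12].

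Makarychev and Makarychev [20] call an algorithm *certified* if it returns a solution together with a perturbation under which that solution is optimal. They give such algorithms for $k$-median and $k$-means. Together with [6], this is the closest work to ours. One plausible solution contains all stable features of the optimum, but does not distinguish them from its other features.

**Certificates of optimality.** Robust algorithms either solve an instance or report that it is not stable [11, 21]. Convex relaxations can also certify that a given clustering is optimal [17] or close to optimal [22]. These results concern the entire solution. Certificates for part of an optimum go back to Nemhauser and Trotter's theorem on vertex cover [23]. Lang et al. [19] relate this phenomenon to locally stable blocks in Potts models, although their procedure for finding blocks starts from an exact optimum and solves integer programs. We know of no earlier polynomial-time certificate for $k$-median or $k$-means that is guaranteed to succeed on locally resilient clusters.

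Reclustering perturbed data to see what persists is a familiar heuristic [8]; our list is a version with a worst-case guarantee. Our title adapts that of Daniely, Linial and Saks [13].

**Tools.** We use the dual ascent of [18], greedy filtering in the style of [10, 25], and the knapsack rounding of [16]. Gathering enough demand to justify a center is an idea from lower-bounded facility location [15].

## 2 Preliminaries

An instance consists of an $n$-point metric space $(S,d)$ with rational distances and an integer $k$ with $2\le k<n$. Fix an integer $p\ge1$. A *solution* $(X,\sigma)$ is a set $X\subseteq S$ of $k$ centers and an assignment $\sigma:S\to X$. Its clusters are the sets $\sigma^{-1}(x)$, and its cost is $\sum_v d(v,\sigma(v))^p$. The cases $p=1$ and $p=2$ are $k$-median and $k$-means, with centers chosen from the data as in [6]. In an optimal solution every point is assigned to a nearest center, so each center lies in its own cluster.

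We write $B(v,r)$ for the closed ball in $d$, and $a^+=\max(a,0)$. We set $d(v,A)=\min_{x\in A}d(v,x)$, with $d(v,\emptyset)=\infty$.

**Definition 1.** An *$\alpha$-perturbation* is a function $d':S\times S\to\mathbb R_{\ge0}$ with $d\le d'\le\alpha d$. It is a *metric* perturbation if $d'$ is a metric. A solution is *$\alpha$-plausible* if it minimizes $\sum_v d'(v,\sigma(v))^p$ for some $\alpha$-perturbation $d'$.

As in [3, 6], a general perturbation need not be symmetric or satisfy the triangle inequality.

**Definition 2.** A set $C\subseteq S$ is *$\alpha$-LPR* if it is a cluster of every $\alpha$-plausible solution. It is *$\alpha$-metric LPR* if it is a cluster of every optimal solution under every metric $\alpha$-perturbation. A pair of points is *$\alpha$-stable* if its points are together in all $\alpha$-plausible solutions, or apart in all of them.

A single point equidistant from its two nearest optimal centers prevents both clusters from being LPR. Most pairs of points in those clusters may nevertheless be stable.

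## 3 Certifying pairs and clusters

We state the main theorem and derive its consequences. The case $\beta=1$ concerns the optimal solutions of the input itself.

**Theorem 3.** *Fix integers $p,q\ge1$. Given an instance and a rational $\beta\ge1$, let $\alpha=10^4p\beta$. A deterministic algorithm, running in time $n^{O(q)}$ times a polynomial in the input length, outputs a list $\mathcal L$ of solutions with the following properties.*

1. *Each member of $\mathcal L$ comes with an $\alpha$-perturbation under which it is optimal.*
2. *If $(O,\sigma^*)$ is optimal under some metric $\beta$-perturbation and $Q\subseteq S$ has $1\le|Q|\le q$, then some $(X,\sigma)\in\mathcal L$ satisfies $\sigma(v)=\sigma^*(v)$ for all $v\in Q$.*

The list size $n^{\Theta(q)}$ is necessary. In the uniform metric with $q\le k\le n-q$, optimal solutions assign $q$ given points in at least $(n-q)^q$ ways.

**Corollary 4.** *In polynomial time, one can label every pair of points "together", "apart" or "undecided". The first two labels are correct for every optimal solution under every metric $\beta$-perturbation. Each undecided pair comes with two $\alpha$-plausible solutions that disagree on it. In particular, every $\alpha$-stable pair is decided.*

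*Proof.* Take $q=2$, and decide a pair when all members of $\mathcal L$ agree on it. Property 2 makes these decisions correct, and property 1 supplies the two solutions for the other pairs. ∎

**Corollary 5.** *In polynomial time, one can find a family $\mathcal F$ that contains every $\alpha$-LPR cluster and consists only of $\beta$-metric LPR clusters. Let $\mathrm{OPT}_{\mathcal F}$ be their total cost in an optimal solution. Given any $\rho$-approximation algorithm, one can compute a solution containing $\mathcal F$ of cost at most*

$$\mathrm{OPT}_{\mathcal F}+\rho\,(\mathrm{OPT}-\mathrm{OPT}_{\mathcal F}).$$

*Proof.* Take $q=2$ and let $\mathcal F$ consist of the clusters common to all members of $\mathcal L$. It contains every $\alpha$-LPR cluster. If $C\in\mathcal F$, all pairs inside $C$ are labeled "together" and all pairs leaving $C$ are labeled "apart". By Corollary 4, $C$ is $\beta$-metric LPR.

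Give each $C\in\mathcal F$ its best center in $C$, and run the approximation algorithm on the remaining points with $k-|\mathcal F|$ centers. The remaining optimal clusters form a solution of that instance of cost $\mathrm{OPT}-\mathrm{OPT}_{\mathcal F}$. ∎

Sections 4 and 5 prove Theorem 3. Throughout, we use

$$M=140p\beta,\qquad R=M+2\beta,\qquad m=7(R+14\beta).$$

Note that $9m=63(140p+16)\beta<\alpha$.

## 4 Dual radii and the structure of optimal clusters

In this section, we give a sufficient condition for plausibility. We then relate the dual solution used in this condition to an unknown optimum.

**A certificate of plausibility.** Fix a *price* $\Lambda>0$. The following lemma records the properties of the dual ascent of Jain and Vazirani [18].

**Lemma 6.** *In polynomial time, one can compute radii $t_v>0$ for $v\in S$, and a set of* tight *points $y$ with times $\tau_y$, satisfying the following. Write $N(y)=\{w:d(w,y)<t_w\}$.*

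1. *For every $y$, $\sum_v(t_v^p-d(v,y)^p)^+\le\Lambda$, with equality if $y$ is tight.*
2. *If $y$ is tight and $w\in N(y)$, then $t_w\le\tau_y$.*
3. *Every $v$ has a* witness*: a tight point $y$ with $\tau_y\le t_v$ and $d(v,y)\le t_v$.*
4. *For all $u,v$, $|t_u-t_v|\le d(u,v)$.*

*Proof.* Grow all radii from zero at unit speed. A point $y$ becomes tight at the time $\tau_y$ when its sum in (1) reaches $\Lambda$. Freeze $t_v$ as soon as there is a tight point within distance $t_v$ of $v$. This gives (1) and (3).

For every $u$ and every tight $y$, we have $t_u\le\max(\tau_y,d(u,y))$. This gives (2), and taking $y$ to be a witness of $v$ gives (4). All computations and later comparisons can be made on the rational numbers $t_v^p$. ∎

Define the *mass* of $A\subseteq S$ by $\mu(A)=\sum_{v\in A}t_v^p$. We record two consequences of Lemma 6, the first for any $y\in S$ and $\eta\in(0,1]$:

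$$d(v,y)\le(1-\eta)t_v\ \text{ for all }v\in A\quad\Longrightarrow\quad\mu(A)\le\Lambda/\eta.\tag{1}$$

If $y$ is a witness of $v$, then

$$\mu(N(y))\ge\Lambda,\qquad N(y)\subseteq B(v,2t_v),\qquad t_w\le t_v\ \text{ for all }w\in N(y).\tag{2}$$

The next lemma uses the perturbation from [6], which stretches all distances except those used by the solution.

**Lemma 7.** *Given a solution $(X,\sigma)$, let $s_v=\min\{t_v,\ 9d(v,X\setminus\{\sigma(v)\})\}$. Suppose that*

- *(a) $d(v,\sigma(v))\le m s_v$ for every $v\in S$, and*
- *(b) $\sum_{v:\sigma(v)=x}\big(s_v^p-(d(v,x)/m)^p\big)\ge\Lambda$ for every $x\in X$.*

*Then $(X,\sigma)$ is optimal under the perturbation $d'$ with $d'(v,\sigma(v))=d(v,\sigma(v))$ and $d'(v,y)=9m\,d(v,y)$ for $y\ne\sigma(v)$.*

*Proof.* Let $c(v,y)=(d'(v,y)/m)^p$. By (a) and (b), we can choose $\pi_v\in[c(v,\sigma(v)),s_v^p]$ so that $\sum_{v:\sigma(v)=x}(\pi_v-c(v,x))=\Lambda$ for every $x\in X$. The $c$-cost of $(X,\sigma)$ is then $\sum_v\pi_v-k\Lambda$.

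We claim that $\sum_v(\pi_v-c(v,y))^+\le\Lambda$ for every $y$. For $y\notin X$, this follows from Lemma 6(1). For $y\in X$, points assigned elsewhere contribute zero because $s_v\le9d(v,y)$, so the sum is exactly $\Lambda$.

Hence every solution $(Y,\sigma')$ has $c$-cost at least

$$\sum_v\pi_v-\sum_{y\in Y}\sum_v(\pi_v-c(v,y))^+\ \ge\ \sum_v\pi_v-k\Lambda.\qquad∎$$

**Choosing the price.** Until the end of Section 5, fix a metric $\beta$-perturbation $\delta$ and a solution $(O,\sigma^*)$ optimal under $\delta$. Neither is known to the algorithm. Let $C_o$ be the cluster of $o\in O$, and put

$$r_v=\delta(v,\sigma^*(v)),\qquad b_v=\delta(v,O\setminus\{\sigma^*(v)\}),\qquad\lambda=\max_{y\in S}\sum_v(r_v^p-\delta(v,y)^p)^+.$$

Thus $\lambda$ is the largest saving from adding one center. After adding that center, removing $o$ raises the cost by at most $\sum_{v\in C_o}(b_v^p-r_v^p)$. By optimality,

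$$\sum_{v\in C_o}(b_v^p-r_v^p)\ge\lambda\qquad\text{for every }o\in O.\tag{3}$$

Let $d_{\min}$ and $d_{\max}$ be the smallest and largest nonzero distances. Since $k<n$, we have $d_{\min}^p\le\lambda\le n(\beta d_{\max})^p$. The algorithm tries the polynomially many prices $\Lambda=(d_{\min}/M)^p(1.1)^j$ needed to cover this range. One of them satisfies

$$\lambda\le M^p\Lambda\le1.1\lambda,\tag{4}$$

and we analyze that one.

**Heavy and light clusters.** Define the *effective radius* and *effective mass* by

$$e_v=\min\{t_v,\ 9d(v,O\setminus\{\sigma^*(v)\})\},\qquad\nu(A)=\sum_{v\in A}e_v^p\le\mu(A).$$

A cluster $C_o$ is *heavy* if $\nu(C_o)\ge8\Lambda$, and *light* otherwise. A point $v$ is *deep* if $B(v,7t_v)$ is contained in its cluster.

**Lemma 8.** *For every point $v$:*

1. *$r_v\le Re_v$.*
2. *If $v$ is not deep, then $b_v\le r_v+14\beta e_v$.*
3. *If $v$ is deep, then $e_u=t_u$ for every $u\in B(v,6t_v)$.*

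*Proof.* If $e_v<t_v$, then $r_v\le b_v\le\beta e_v/9$, which gives (1) and (2). So assume $e_v=t_v$ for these two parts.

(1) Let $y$ be a witness of $v$. If $r_w>Mt_w$ for all $w\in N(y)$, then, since $\delta\le Md$,

$$\lambda\ge\sum_{w\in N(y)}(r_w^p-\delta(w,y)^p)>M^p\sum_{w\in N(y)}(t_w^p-d(w,y)^p)=M^p\Lambda.$$

This contradicts (4). Thus some $w\in N(y)$ has $r_w\le Mt_w$. By (2), $r_v\le\delta(v,w)+r_w\le(2\beta+M)t_v$.

(2) Choose $u\in B(v,7t_v)$ in another cluster. Then $b_v\le\delta(v,u)+r_u\le r_v+2\delta(v,u)\le r_v+14\beta t_v$.

(3) The point $u$ is in the cluster of $v$. Every other center lies outside $B(v,7t_v)$, and so is at distance more than $t_v$ from $u$. By Lemma 6(4), $t_u\le7t_v<9t_v$. ∎

The next lemma is the main structural step. A light cluster contains a whole set $N(y)$. This set nearly pays for the cluster's true center, and the rest of the cluster can cover the shortfall with room to spare.

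**Lemma 9.** *Every light cluster $C=C_o$ contains a deep point. If $y$ is a witness of a deep point of $C$ and $K=N(y)$, then $K\subseteq C$ and*

$$\sum_{w\in K}\big(t_w^p-(d(w,o)/m)^p\big)\ \ge\ \Lambda-\tfrac17\,\nu(C\setminus K).\tag{5}$$

*Proof.* Suppose $C$ has no deep point. By Lemma 8, each $v\in C$ satisfies

$$b_v^p-r_v^p\le p\,b_v^{p-1}(b_v-r_v)\le14\beta p\,(M+16\beta)^{p-1}e_v^p\le\tfrac{9}{80}M^pe_v^p.$$

Here we used $14\beta p=M/10$ and $(1+16\beta/M)^{p-1}\le\exp(4/35)<9/8$. Summing over $C$ gives less than $0.9M^p\Lambda\le0.99\lambda$, contradicting (3).

Now let $y$ and $K$ be as in the statement. By (2) and Lemma 8(3), $K\subseteq C$ and $e_w=t_w$ on $K$.

*Case 1: $\nu(C\setminus K)\ge\Lambda$.* For $w\in K$ we have $d(w,o)\le Rt_w\le mt_w/7$. The left side of (5) is therefore at least $\frac67\mu(K)\ge\frac67\Lambda$, which suffices.

*Case 2: $\nu(C\setminus K)<\Lambda$.* We claim that every $v\in C$ satisfies

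$$\min\{b_v,\delta(v,y)\}\le me_v/7.$$

If $v$ is not deep, then $b_v\le(R+14\beta)e_v=me_v/7$. If $v$ is deep, let $y'$ be a witness of $v$. Then $N(y')\subseteq C$ and $\nu(N(y'))=\mu(N(y'))\ge\Lambda$, so $N(y')$ meets $K$ in some point $w$. Hence $d(v,y)\le t_v+2t_w\le3t_v=3e_v$, and the claim follows.

Replacing $o$ by $y$ cannot improve $O$, so

$$\sum_{v\in C}r_v^p\le\sum_{v\in C}\min\{b_v,\delta(v,y)\}^p\le\beta^p\sum_{w\in K}d(w,y)^p+(m/7)^p\,\nu(C\setminus K).$$

Divide by $m^p$ and use $d(w,o)\le r_w$ to obtain

$$\sum_{w\in K}(d(w,o)/m)^p\le\sum_{w\in K}d(w,y)^p+\tfrac17\nu(C\setminus K).$$

Since $y$ is tight, this is (5). ∎

## 5 Extending a partial assignment

In this section, we construct a solution that satisfies Lemma 7 and agrees with $\sigma^*$ on $Q$. We first form disjoint groups of points, each able to pay for a center. We then dissolve a few groups to pay for the guessed centers. Finally, we select enough of the remaining groups to cover all points with exactly $k$ centers.

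**Atoms and teams.** Define the *zone* of $x$ by $Z(x)=\{v:9d(v,x)<t_v\}$; note that $x\in Z(x)$. Opening $x$ can reduce the value $s_v$ in Lemma 7 only for $v\in Z(x)$. We therefore want each group to contain the zone of its center.

Choose a maximal set of *leaders* whose zones are pairwise disjoint. Attach each point in a leader's zone to that leader. Attach every other point $v$ to a leader whose zone meets $Z(v)$. The points attached to one leader form an *atom*. For a tight point $y$, let $A(y)$ be the union of the atoms meeting $N(y)$.

**Lemma 10.**

1. *If $v$ has leader $z$, then $d(v,z)<t_v/4$. Each atom has mass at most $4\Lambda/3$.*
2. *If $v,w$ are in one atom, then $d(v,w)<2t_w/3$ and $t_v<5t_w/3$.*
3. *For every $x$, the atoms meeting $Z(x)$ have total mass at most $27\Lambda/4$.*
4. *For every tight $y$, $A(y)\subseteq B(y,5\tau_y/3)$.*

*Proof.* (1) There is a point $w\in Z(v)\cap Z(z)$. By Lemma 6(4), $t_w<9t_v/8$, so $d(v,z)<2t_w/9<t_v/4$. The mass bound follows from inequality (1).

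(2) We have $d(v,w)<(t_v+t_w)/4\le(2t_w+d(v,w))/4$. Rearrange, and apply Lemma 6(4) again.

(3) If $v$ shares an atom with $w\in Z(x)$, then $d(v,x)<2t_v/3+t_w/9<23t_v/27$. Apply inequality (1).

(4) If $v$ shares an atom with $w\in N(y)$, then $d(v,y)<5t_w/3\le5\tau_y/3$. ∎

**Definition 11.** A *team* is a union $T$ of atoms with $\mu(T)<10\Lambda/3$, together with a *captain* $x$ such that $Z(x)\subseteq T$, $d(v,x)\le mt_v$ for all $v\in T$, and

$$\sum_{v\in T}\big(t_v^p-(d(v,x)/m)^p\big)\ge\Lambda.$$

We say that an atom *reaches* $y$ if it contains a point $w$ with $d(w,y)\le Rt_w$.

**Lemma 12.** *One can efficiently find a team inside (1) any collection of atoms that reach a common point $y$ and have total mass at least $2\Lambda$, and (2) the set $A(y)$, for any tight $y$.*

*Proof.* (1) Add atoms to $T$ until its mass first reaches $2\Lambda$. Its mass is then below $10\Lambda/3$. In each chosen atom, mark a point $w$ with $d(w,y)\le Rt_w$. Let $w_0$ be a marked point of smallest radius, and let its leader $x$ be the captain. If $v\in T$ shares an atom with the marked point $w$, the path $v,w,y,w_0,x$ gives

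$$d(v,x)\le\left(\tfrac23+2R+\tfrac14\right)t_w\le\tfrac53(2R+1)t_v\le mt_v/2.$$

The sum in Definition 11 is thus at least $\mu(T)/2\ge\Lambda$.

(2) All atoms of $A(y)$ reach $y$, so part (1) applies if $\mu(A(y))\ge2\Lambda$. Otherwise take $T=A(y)$ with captain $y$. We have $Z(y)\subseteq N(y)\subseteq T$, and $d(v,y)<(5/3)^2t_v$ for $v\in T$. All terms of the sum are nonnegative, and those from $N(y)$ total at least $\Lambda$. ∎

**The guess.** Besides $\Lambda$ and $Q$, the algorithm guesses:

- a set $P$ of at most $\min(k,15q)$ *prescribed centers*;
- an assignment $\varphi:Q\to P$;
- for each $o\in P$, a *core* $K_o$, which is either empty or equal to $N(y)$ for a tight $y$.

There are $n^{O(q)}$ guesses per price. We analyze the following *correct* guess. Let $\varphi$ be the restriction of $\sigma^*$ to $Q$, and start with $P=\sigma^*(Q)$. If fewer than $14q$ heavy clusters have their centers outside $P$, add all those centers to $P$. For $o\in P$, let $K_o$ be empty if $C_o$ is heavy, and the set $K$ of Lemma 9 if $C_o$ is light.

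Call $C_o$ *unprescribed* if $o\notin P$. Let $h$ and $\ell$ be the numbers of unprescribed heavy and light clusters. Then $h+\ell=k-|P|$, and

$$h=0,\qquad\text{or}\qquad h\ge14q\ \text{ and }\ |P|\le q.\tag{6}$$

**Paying for prescribed centers.** For $v\in S$ and $o\in P$, define

$$g(v,o)=\min\{t_v,\ 9d(v,P\setminus\{o\})\},\qquad f(v,o)=g(v,o)^p-(d(v,o)/m)^p.$$

We say $v$ *can pay* $o$ if $d(v,o)\le R\,g(v,o)$ and, in case $v\in Q$, also $\varphi(v)=o$. Its *offer* $f(v,o)$ is then nonnegative. The *deficit* of $o$ is $D_o=\Lambda-\sum_{v\in K_o}f(v,o)$.

Given disjoint teams, a *plan* dissolves some of them and chooses disjoint sets $W_o$ for $o\in P$. Each point of $W_o$ must be able to pay $o$, and must lie outside all cores and all surviving teams. The plan is *valid* if, whenever $D_o>0$, the offers of $W_o$ total at least $D_o$ after each is rounded down to a multiple of $D_o/n$.

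A valid plan dissolving the fewest teams can be found by dynamic programming. A state records the rounded total received by each center with positive deficit, capped at $D_o$, so there are at most $(n+1)^{|P|}$ states. For each state we store the fewest teams dissolved to reach it. We process the points outside teams one at a time. We then process the teams one at a time, either keeping a team or dissolving it and processing its points.

---

**Algorithm 1: Extension of a guess**

*Input:* an instance and a guess $\Lambda,Q,P,\varphi,(K_o)_{o\in P}$.

Compute the radii and atoms. Let $U=Q\cup\bigcup_{o\in P}(Z(o)\cup K_o)$. An atom is *reserved* if it meets $U$, and *free* if it is neither reserved nor already in a team.

**Phase I: Form teams**

1. Scan the tight points $y$ in nondecreasing order of $\tau_y$. If all atoms of $A(y)$ are free, form a team inside $A(y)$.
2. While there is a point $y$ such that the free atoms reaching $y$ have mass at least $2\Lambda$, form a team from those atoms.

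**Phase II: Pay for the prescribed centers**

3. Find a valid plan that dissolves the fewest teams.

**Phase III: Open exactly $k$ centers**

4. Set $X=P$. Scan all points $v$ in nondecreasing order of $t_v$. If $d(v,X)>mt_v$, *open* a surviving team contained in $B(v,6t_v)$, by adding its captain to $X$.
5. Open further surviving teams until $|X|=k$.
6. Assign each open team to its captain. Assign $K_o\cup W_o\cup\varphi^{-1}(o)$ to $o$ for each $o\in P$. Assign every remaining point to a nearest center in $X$.

*Output:* $(X,\sigma)$, if all steps succeed and it is a solution satisfying Lemma 7. Otherwise discard the guess.

---

The next three lemmas analyze the three phases on the correct guess.

**Lemma 13.** *After Phase I:*

1. *For every $v$, the ball $B(v,6t_v)$ contains a point of $U$ or an entire team.*
2. *Every unprescribed light cluster contains an entire team.*
3. *Designate one team in each unprescribed light cluster, and call the other $J$ teams* spare*. If $h>0$, then $2J/3-q\ge h$.*

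*Proof.* (1) Let $y$ be a witness of $v$. By Lemma 10(4), $A(y)\subseteq B(v,8t_v/3)$. We are done if a team was formed when $y$ was scanned, or if $A(y)$ contains a reserved atom. Otherwise $A(y)$ meets a team contained in some $A(x)$ with $\tau_x\le\tau_y\le t_v$. That team has diameter at most $10t_v/3$, so it lies in $B(v,6t_v)$.

(2) Take a deep point $v$ of the cluster, using Lemma 9. The ball $B(v,6t_v)$ lies in the cluster, so it avoids $Q$ and all cores. By Lemma 8(3), it also avoids $Z(o)$ for every $o\in P$. Apply part (1).

(3) The unprescribed heavy clusters have total mass at least $8h\Lambda$, and they avoid the designated teams. We bound their mass in free and reserved atoms.

Every atom meeting $C_o$ reaches $o$, by Lemma 8(1). So after step 2, each cluster has mass less than $2\Lambda$ in free atoms.

Atoms meeting a core $K_o$ lie within distance $8t_v/3$ of a deep point $v\in C_o$, and hence inside the prescribed cluster $C_o$. By (6) and Lemma 10, the other reserved atoms have total mass at most $(4/3+27/4)q\Lambda<9q\Lambda$.

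Thus spare teams hold mass at least $(6h-9q)\Lambda$, which gives $J\ge\frac3{10}(6h-9q)$. Since $h\ge14q$,

$$2J/3-q\ge(6h-14q)/5\ge h.\qquad∎$$

**Lemma 14.** *Phase II finds a valid plan, and at least $k-|P|$ teams survive.*

*Proof.* Let $o\in P$ and $v\in C_o$. Since $P\subseteq O$, we have $g(v,o)\ge e_v$. By Lemma 8(1), $v$ can pay $o$, and $f(v,o)\ge\frac67e_v^p$.

We also have $\nu(C_o\setminus K_o)\ge7D_o$. For a heavy cluster, this holds because $K_o=\emptyset$ and $D_o=\Lambda$. For a light cluster, it is inequality (5), because $g(w,o)=e_w=t_w$ on $K_o$. Hence

$$\sum_{v\in C_o\setminus K_o}f(v,o)\ge6D_o.\tag{7}$$

It suffices to exhibit one valid plan with enough surviving teams. Our plan dissolves only spare teams. It lets $W_o$ consist of all points of $C_o\setminus K_o$ outside the surviving teams. Designated teams do not meet $C_o$, and rounding loses at most $D_o$ in total.

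If $h=0$, dissolve all spare teams. By (7), the plan is valid, and $\ell=k-|P|$ teams survive.

If $h>0$, let $F_{T,o}=\sum_{v\in T\cap C_o}f(v,o)$ for each spare team $T$. Consider the linear program

$$\min\sum_T\xi_T\quad\text{subject to}\quad\sum_T\xi_TF_{T,o}\ge\tfrac13\sum_TF_{T,o}\ \ (o\in P),\qquad\xi\in[0,1]^J.$$

Its value is at most $J/3$. Since $|P|\le q$, an optimal vertex has at most $q$ fractional coordinates. Dissolve the teams in its support, of which there are at most $J/3+q$. Each $o$ receives at least one third of the sum in (7). This is at least $2D_o$ before rounding, so the plan is valid. By Lemma 13(3), at least $\ell+2J/3-q\ge\ell+h=k-|P|$ teams survive. ∎

**Lemma 15.** *Phase III succeeds, and its final set $X$ has $|X|=k$ and $d(v,X)\le mt_v$ for all $v$.*

*Proof.* Every $u\in U\cup\bigcup_oW_o$ has $d(u,P)\le Rt_u$. This follows from Lemma 8(1) for $Q$ and the cores, and from the definitions for the zones and the sets $W_o$. If such a point lies in $B(v,6t_v)$, then $t_u\le7t_v$, and so

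$$d(v,P)\le(6+7R)t_v\le mt_v.$$

Now suppose $v$ triggers step 4. Then $B(v,6t_v)$ contains no such point, and by Lemma 13(1) it contains a team. Every dissolved team meets some $W_o$, since otherwise the plan could have kept it. So this team survives and can be opened. Afterwards $d(v,X)\le6t_v$.

By Lemma 8(1), no point of a prescribed cluster triggers step 4. At most one point of any other cluster does. Indeed, if $u$ triggers it and $v$ is a later point of the same cluster, then

$$d(v,X)\le Rt_v+Rt_u+6t_u\le(2R+6)t_v\le mt_v.$$

Thus step 4 opens at most $k-|P|$ teams. Captains are distinct, and none lies in $P\subseteq U$. By Lemma 14, step 5 reaches exactly $k$ centers. ∎

We can now prove the main theorem.

*Proof of Theorem 3.* Run Algorithm 1 on every guess, and let $\mathcal L$ collect its outputs. The running time is as claimed. Property 1 follows from Lemma 7, whose conditions the algorithm checks.

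For property 2, consider the correct guess. The rules of step 6 do not conflict. Teams avoid $U$; the sets $W_o$ avoid cores and surviving teams; the cores lie in distinct clusters; and a point $v\in Q$ can lie in $K_o\cup W_o$ only if $\varphi(v)=o$. Thus $\sigma$ agrees with $\sigma^*$ on $Q$. We verify Lemma 7 for the three kinds of points.

*Points of an open team.* Such a point $v$ is outside $Z(o)$ for every $o\in P$. It is also outside the zone of every other captain, since that zone lies in the captain's own team. Hence $s_v=t_v$. Definition 11 gives condition (a), and shows that the team contributes at least $\Lambda$ to the sum in (b).

*Points of $K_o\cup W_o\cup\varphi^{-1}(o)$.* Such a point $v$ lies in no surviving team, so it is outside the zones of all open captains. Hence $s_v=g(v,o)$. It can pay $o$, either because it is in $W_o$ or because it is in $C_o$. This gives (a). The core contributes $\Lambda-D_o$ to (b), and $W_o$ contributes at least $D_o^+$.

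*Remaining points.* Such a point $v$ is assigned to a nearest center, which is within distance $mt_v$ by Lemma 15. This gives (a).

Since (a) holds everywhere, all terms in (b) are nonnegative. Thus (b) holds for every center, and the solution is included in $\mathcal L$. ∎

The proof used only that $\sigma^*$ assigns points to nearest centers and that no single swap improves $O$. The labels of Corollary 4 therefore hold for every single-swap local optimum as well.

## 6 Hardness below resilience 2

We now show that certification requires resilience bounded away from 1, even when the candidate cluster has two points and is far from everything else. We attach this cluster to a standard encoding of Set Cover (compare [14]).

**Theorem 16.** *Fix $p\ge1$ and $1\le\alpha<2$. Given an instance and a two-point set $C$, it is NP-hard to distinguish the case where $C$ is $\alpha$-LPR from the case where $C$ is a cluster of no optimal solution. Hence, unless $\mathrm P=\mathrm{NP}$, Theorem 3 with $q=2$ and $\beta=1$ cannot hold for any $\alpha<2$.*

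*Proof.* Take a Set Cover instance with family $\mathcal S$ and budget $1\le\kappa<|\mathcal S|$, in which every element belongs to some set. Choose an integer $c>\kappa+4^p/(2^p-\alpha^p)$ of polynomial size.

Let $H$ contain one point for each set and $c$ copies of each element. Two sets are at distance 1. A set and a copy of one of its elements are at distance 1. All other distinct points of $H$ are at distance 2. Add $C=\{a,a'\}$ with $d(a,a')=2$, at distance $5n$ from every point of $H$, where $n=|H|+2$. This is a metric. Set $k=\kappa+2$.

Under any $\alpha$-perturbation, placing centers in both $H$ and $C$ gives cost at most $4^pn<(5n)^p$. So no optimal solution assigns a point across the two parts. It follows that $C$ is a cluster of an optimal solution unless both $a$ and $a'$ are centers.

Suppose $\kappa$ sets cover all elements. Opening them together with $a$ and $a'$ costs $|H|-\kappa$. Any solution with one center in $C$ costs at least $2^p+|H|-\kappa-1$, which is larger. So $C$ is a cluster of no optimal solution.

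Now suppose there is no such cover, and that an $\alpha$-plausible solution opens both $a$ and $a'$. Some element belongs to none of its open sets. At least $c-\kappa$ copies of this element are not centers, and each pays at least $2^p$. Replace $a'$ by a set containing the element. Under the perturbation for which the solution is optimal, this saves at least $(c-\kappa)(2^p-\alpha^p)>4^p$ and adds at most $4^p$, a contradiction. So $C$ is $\alpha$-LPR. ∎

## 7 Conclusion

We have shown that the sufficiently stable local features of an optimal $k$-median or $k$-means solution can be both computed and recognized in polynomial time, on every input. Each pair of points or candidate cluster that our algorithm leaves unsettled comes with a proof that it is sensitive to a constant-factor perturbation.

Three questions remain. First, the smallest resilience at which certification is possible lies between $2$ and $10^4p$, and we have not determined it. Second, our perturbations need not be metrics; can one certify every cluster that is resilient only to metric perturbations of some constant factor? Third, does Corollary 4 extend to Euclidean $k$-means with unrestricted centers?

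## References

[1] A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma, and E. van Wijland. Spectral dual fitting for $k$-means. arXiv:2607.14654, 2026.

[2] H. Angelidakis, K. Makarychev, and Y. Makarychev. Algorithms for stable and perturbation-resilient problems. In *STOC*, 2017.

[3] P. Awasthi, A. Blum, and O. Sheffet. Center-based clustering under perturbation stability. *Information Processing Letters*, 112(1):49–54, 2012.

[4] M.-F. Balcan, N. Haghtalab, and C. White. $k$-center clustering under perturbation resilience. *ACM Transactions on Algorithms*, 2020. arXiv:1505.03924.

[5] M.-F. Balcan and Y. Liang. Clustering under perturbation resilience. *SIAM Journal on Computing*, 45(1):102–155, 2016.

[6] M.-F. Balcan and C. White. Clustering under local stability: Bridging the gap between worst-case and beyond worst-case analysis. arXiv:1705.07157, 2017.

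[7] S. Ben-David. Computational feasibility of clustering under clusterability assumptions. arXiv:1501.00437, 2015.

[8] A. Ben-Hur, A. Elisseeff, and I. Guyon. A stability based method for discovering structure in clustered data. In *Pacific Symposium on Biocomputing*, 2002.

[9] Y. Bilu and N. Linial. Are stable instances easy? *Combinatorics, Probability and Computing*, 21(5):643–660, 2012.

[10] M. Charikar, S. Guha, É. Tardos, and D. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. In *STOC*, 1999.

[11] C. Chekuri and S. Gupta. Perturbation resilient clustering for $k$-center and related problems via LP relaxations. In *APPROX*, 2018.

[12] V. Cohen-Addad and C. Schwiegelshohn. On the local structure of stable clustering instances. In *FOCS*, 2017.

[13] A. Daniely, N. Linial, and M. Saks. Clustering is difficult only when it does not matter. arXiv preprint, 2012.

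[14] S. Guha and S. Khuller. Greedy strikes back: Improved facility location algorithms. *Journal of Algorithms*, 31(1):228–248, 1999.

[15] S. Guha, A. Meyerson, and K. Munagala. Hierarchical placement and network design problems. In *FOCS*, 2000.

[16] O. Ibarra and C. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22(4):463–468, 1975.

[17] T. Iguchi, D. Mixon, J. Peterson, and S. Villar. Probably certifiably correct $k$-means clustering. arXiv:1509.07983, 2015.

[18] K. Jain and V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 48(2):274–296, 2001.

[19] H. Lang, D. Sontag, and A. Vijayaraghavan. Block stability for MAP inference. In *AISTATS*, 2019.

[20] K. Makarychev and Y. Makarychev. Certified algorithms: Worst-case analysis and beyond. In *ITCS*, 2020.

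[21] K. Makarychev, Y. Makarychev, and A. Vijayaraghavan. Bilu–Linial stable instances of max cut and minimum multiway cut. In *SODA*, 2014.

[22] M. Meilă. How to tell when a clustering is (approximately) correct using convex relaxations. In *NeurIPS*, 2018.

[23] G. Nemhauser and L. Trotter. Vertex packings: Structural properties and algorithms. *Mathematical Programming*, 8:232–248, 1975.

[24] OpenAI. The approximation threshold for metric $k$-median. Preprint, September 2026.

[25] J. Plesník. A heuristic for the $p$-center problem in graphs. *Discrete Applied Mathematics*, 17(3):263–268, 1987.
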